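\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\pPol}{\mathrm{pPol}}
\newcommand{\Rz}{Rz\k{a}\.{z}ewski}

\begin{document}

\title[Projectivity of small cores]{Projectivity of Small Cores: A Short Proof of the Okrasa and \Rz{} Conjecture up to Seven Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okrasa and \Rz{} conjectured that a connected core on at least $3$ vertices is projective exactly when it is indecomposable. Baril, Couceiro and Lagerkvist confirmed this for graphs with at most $7$ vertices, by classifying the cores of that size and running a computer search on six of them. We give a short proof of their theorem that needs neither a classification nor a computer, and whose only external ingredient is Brooks' theorem. The main step uses a $3$-coloring of all vertices but one to turn a binary polymorphism into six automorphisms. It also shows that a $4$-vertex-critical graph of any size is projective if some vertex of degree $3$ lies in a triangle.
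\end{abstract}

\maketitle

\section{Introduction}

This paper concerns an algebraic property of graphs that arises in the fine-grained complexity of homomorphism problems. For a fixed graph\footnote{Graphs are finite, undirected and loopless, except that the factors of a product may have loops.} $H$, the \textsc{$H$-Coloring} problem asks whether an input graph has a homomorphism to $H$. By a theorem of Hell and Ne\v{s}et\v{r}il~\cite{HN}, it is \textsf{NP}-complete for every non-bipartite $H$. Okrasa and \Rz~\cite{OR} determined the optimal dependence of the running time on the treewidth of the input, assuming the strong exponential-time hypothesis, when $H$ is a \emph{projective core} on at least $3$ vertices. Here \emph{projective} means that the projections are the only idempotent polymorphisms. Cliques on at least $3$ vertices and odd cycles are projective~\cite{Larose,LT}, as are almost all graphs~\cite{LN}. Specializing a problem of Larose and Tardif~\cite{LT}, Okrasa and \Rz{} proposed that products are the only obstruction.

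\begin{conjecture}[\cite{OR}]
A connected core on at least $3$ vertices is projective if and only if it is indecomposable.
\end{conjecture}

We give a new proof of the following result of Baril, Couceiro and Lagerkvist.

\begin{theorem}[{\cite[Section 5]{BCL}}]\label{thm:main}
Every core on $n$ vertices, $3\le n\le 7$, is projective and indecomposable. In particular, the conjecture holds for all graphs with at most $7$ vertices.
\end{theorem}

The proof in~\cite{BCL}, the only earlier one we know of, first lists these cores by means of the strong perfect graph theorem and a case analysis that ends with $27$ candidate graphs. Six of the resulting cores are then handled by combining Rosenberg's classification of minimal clones, the algebraic theory of constraint satisfaction, a bound on the arity of semiprojections, and a computer search.

Our proof uses none of these tools, and it does not produce the list of cores. Brooks' theorem and a few lines of counting show that a core as in Theorem~\ref{thm:main} is an odd cycle, has a universal vertex, or is $4$-critical. The first two cases are easy. The new ingredient is Theorem~\ref{thm:critical}, which treats all graphs of the third case at once. The auxiliary facts that we take from earlier work are credited where they appear, and are proved in full.

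The plan is as follows. Section~\ref{sec:prel} fixes the terminology, Section~\ref{sec:proj} gives criteria for projectivity that hold for graphs of any size, and Section~\ref{sec:small} applies them to small cores. Section~\ref{sec:concl} records a further consequence. Appendix~\ref{app} is independent of the rest and shortens the proof of the odd-girth theorem of~\cite{BCL}.

\section{Preliminaries}\label{sec:prel}

We write $V_H$ for the vertex set of $H$, $x\sim y$ for adjacency, $N(x)$ for the set of neighbors of $x$, and $[m]=\{1,\dots,m\}$. The clique number, chromatic number and maximum degree are $\omega$, $\chi$ and $\Delta$. A vertex is \emph{universal} if it is adjacent to all the others.

\subsection{Cores and colorings}

A \emph{homomorphism} is a map between vertex sets that preserves adjacency. A graph is a \emph{core} if all its endomorphisms are automorphisms. Every graph has a homomorphism to an induced subgraph that is a core. A core that is not a clique satisfies $\omega<\chi$, since otherwise it maps onto one of its maximum cliques.

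A graph is \emph{ramified} if $N(x)\subseteq N(y)$ implies $x=y$. Cores are ramified, because if $N(x)\subseteq N(y)$, then sending $x$ to $y$ and fixing all other vertices is an endomorphism. If $p$ is the only vertex other than $v$ that is not adjacent to $v$, then $N(p)\subseteq N(v)$. Hence a ramified graph on $n$ vertices with no universal vertex satisfies
\begin{equation}\label{eq:degree}
\Delta\le n-3.
\end{equation}

We call $H$ \emph{$4$-critical} if $\chi(H)=4$ and $H-x$ is $3$-colorable for every vertex $x$. Such a graph is a core, as an endomorphism that misses a vertex would yield a $3$-coloring. It is connected and has no cut vertex, as otherwise $3$-colorings of its pieces could be combined.

\begin{theorem}[Brooks~\cite{Brooks}]
A connected graph that is neither a clique nor an odd cycle satisfies $\chi\le\Delta$.
\end{theorem}

\subsection{Products and polymorphisms}

In a \emph{product} of graphs, two tuples are adjacent if they are adjacent in every coordinate. A \emph{polymorphism} of $H$ is a homomorphism $f\colon H^m\to H$. It is \emph{idempotent} if $f(x,\dots,x)=x$ for all $x$, and $H$ is \emph{projective} if every idempotent polymorphism is a projection $(x_1,\dots,x_m)\mapsto x_i$. For a binary idempotent polymorphism $f$, the identity $f(w,w)=w$ gives
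\begin{equation}\label{eq:common}
w\sim x\ \text{ and }\ w\sim y\quad\Longrightarrow\quad w\sim f(x,y).
\end{equation}

A graph with an edge is \emph{indecomposable} if it is not isomorphic to a product of two graphs with at least two vertices each. On such a product, $((x_1,x_2),(y_1,y_2))\mapsto(x_1,y_2)$ is an idempotent polymorphism but not a projection. Thus only projectivity has to be proved in Theorem~\ref{thm:main}.

\section{Projective graphs}\label{sec:proj}

\subsection{Recognizing projections}

The first lemma is a form of the well-known fact that the automorphisms of a ramified graph $H$ are isolated in the exponential graph $H^H$. The second is a special case of a theorem of Larose and Tardif~\cite{LT}; see also~\cite[Theorem 12]{OR}.

\begin{lemma}\label{lem:bijection}
Let $H$ be connected, non-bipartite and ramified, and let $f$ be an idempotent polymorphism of arity $m\ge2$. If $x\mapsto f(x,y)$ is a bijection for some $y\in V_H^{m-1}$, then $f$ is the first projection.
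\end{lemma}

\begin{proof}
Write $g_y(x)=f(x,y)$. Suppose that $g_y$ is a bijection, of order $k$, and let $y',y''$ be neighbors of $y$ in $H^{m-1}$. Put $\gamma=g_{y'}^{k-1}\circ g_{y''}$. If $z\sim x$, then $z=g_y^k(z)\sim\gamma(x)$. So $N(x)\subseteq N(\gamma(x))$ for all $x$, and $\gamma$ is the identity. As $y'$ and $y''$ were arbitrary, all neighbors of $y$ give one and the same bijection.

Since $H$ is connected and non-bipartite, any two of its vertices are joined by walks of every large length. Hence any two vertices of $H^{m-1}$ are joined by a walk of even length. It follows that all the maps $g_y$ are bijections, and then that they are all equal. Therefore $f(x,y)=f(x,x,\dots,x)=x$ for all $x$ and $y$.
\end{proof}

\begin{lemma}\label{lem:binary}
Let $H$ be a connected ramified graph that contains a triangle. If all binary idempotent polymorphisms of $H$ are projections, then $H$ is projective.
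\end{lemma}

\begin{proof}
Let $f$ be an idempotent polymorphism of arity $m\ge 2$. For $I\subseteq[m]$, let $f_I(x,y)$ be the value of $f$ with $x$ in the positions of $I$ and $y$ elsewhere. Each $f_I$ is a projection. Choose a minimal set $I$ for which $f_I$ is the first projection; it is nonempty. If $|I|=1$, then $f$ is a projection by Lemma~\ref{lem:bijection}, after reordering the arguments.

Otherwise, split $I$ into nonempty sets $J$ and $K$, and let $\mu(x,y,z)$ be the value of $f$ with $x$ on $J$, $y$ on $K$ and $z$ elsewhere. By the choice of $I$,
\[\mu(x,x,y)=\mu(x,y,x)=\mu(y,x,x)=x.\]
Take a maximum clique $C$ and distinct $a,b,c\in C$. Each $q\in C$ is adjacent to at least two of them, say $a$ and $b$, and then $q=\mu(q,q,a)\sim\mu(a,b,c)$. So $\mu(a,b,c)$ extends $C$ to a larger clique, a contradiction.
\end{proof}

\subsection{Universal vertices and odd cycles}

The next lemma includes the known cases of cliques and odd cycles. The reduction from cycles to cliques is that of~\cite[Theorem 19]{BCL}.

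\begin{lemma}\label{lem:universal}
A ramified graph with at least $3$ vertices and a universal vertex is projective. So is every odd cycle.
\end{lemma}

\begin{proof}
Let $u$ be universal. A star on at least $3$ vertices is not ramified, so the graph has a triangle. By Lemma~\ref{lem:binary}, it suffices to consider a binary idempotent polymorphism $f$. Fix $a\ne u$.

Let $x\neq u$, and let $z$ be $f(x,u)$ or $f(u,x)$. By~\eqref{eq:common}, $N(z)$ contains $N(x)\setminus\{u\}$. If $z\ne u$, then it contains $u$ as well, so $z=x$. Thus $z\in\{x,u\}$. In particular, the adjacent vertices $f(u,a)$ and $f(a,u)$ are $u$ and $a$ in some order. Exchanging the arguments of $f$ if necessary, assume $f(u,a)=u$. For every $x\ne u$ we now have $f(x,u)\sim f(u,a)=u$, and so $f(x,u)=x$. Hence $x\mapsto f(x,u)$ is the identity, and Lemma~\ref{lem:bijection} applies.

In an odd cycle $C_n$, two vertices are joined by a walk of length $n-2$ exactly when they are distinct. Polymorphisms preserve this relation, so every polymorphism of $C_n$ is a polymorphism of the clique $K_n$, which is projective by the first part.
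\end{proof}

\subsection{Critical graphs}

We now come to the main step.

\begin{theorem}\label{thm:critical}
Let $H$ be $4$-critical, and let $B$ be the set of common neighbors of a nonempty set $X\subseteq V_H$. Suppose that the induced subgraph $H[B]$ has an edge, and that some vertex $t$ lies on all its edges. Then $H$ is projective.
\end{theorem}

\begin{proof}
An edge of $H[B]$ forms a triangle with any $w\in X$. By Lemma~\ref{lem:binary}, it therefore suffices to consider a binary idempotent polymorphism $f$. By~\eqref{eq:common}, $f$ maps $B\times B$ into $B$.

\smallskip\noindent\emph{Step 1: a triangle.}
Let $r\in B$ be a neighbor of $t$. The vertices $f(t,r)$ and $f(r,t)$ form an edge of $H[B]$, so one of them is $t$. Exchanging the arguments of $f$ if necessary, assume $f(t,r)=t$. Then $s:=f(r,t)$ is a neighbor of $t$ in $B$. The vertices $f(t,s)$ and $f(r,t)=s$ also form an edge of $H[B]$, whence
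\begin{equation}\label{eq:seed}
f(t,s)=t=f(t,t).
\end{equation}
Fix $w\in X$ and let $Q$ be the triangle $\{s,t,w\}$.

\smallskip\noindent\emph{Step 2: six automorphisms.}
Partition $V_H\setminus\{t\}$ into independent sets $I_1,I_2,I_3$. For each bijection $\sigma\colon[3]\to Q$, define
\[h_\sigma(t)=t,\qquad h_\sigma(x)=f(x,\sigma(i))\quad\text{for }x\in I_i.\]
This map preserves the edges of $H-t$, because $Q$ is a clique. Now let $x\in I_i$ be adjacent to $t$. The vertex $\sigma(i)$ has a neighbor $y\in\{s,t\}$, so $h_\sigma(x)\sim f(t,y)=t$ by~\eqref{eq:seed}. Thus $h_\sigma$ is an endomorphism of the core $H$, and hence an automorphism.

\smallskip\noindent\emph{Step 3: rows and columns.}
For each vertex $z\ne t$, consider the following set of cells of a $3\times3$ grid:
\[D_z=\{(i,y)\in[3]\times Q \mid f(x,y)=z\text{ for some }x\in I_i\}.\]
Since $z$ has exactly one preimage under each $h_\sigma$, the set $D_z$ meets each transversal $\{(i,\sigma(i))\mid i\in[3]\}$ exactly once. So any two cells of $D_z$ share a row or a column, which forces $D_z$ to lie in a single row or column. As it meets every transversal, $D_z$ is either a whole row $\{i\}\times Q$ or a whole column $[3]\times\{y\}$.

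If $D_z=\{i\}\times Q$ and $D_{z'}=[3]\times\{y\}$, then $z$ and $z'$ are not adjacent. Indeed, if we choose $\sigma$ with $\sigma(i)=y$, then both lie in $h_\sigma(I_i)$, which is independent because $h_\sigma$ is an automorphism.

Now $D_s$ is a row, since $s=f(s,s)=f(r,t)$ shows that it meets two columns. As $H-t$ is connected, $D_z$ is a row for every $z\neq t$. In particular, every $z\ne t$ is a value of the map $x\mapsto f(x,t)$, and so is $t$. This map is therefore a bijection, and $f$ is a projection by Lemma~\ref{lem:bijection}.
\end{proof}

The grid argument in Step~3 is the smallest case of the familiar description of the largest independent sets in a power of a clique; see~\cite{GL}.

\section{The conjecture on small graphs}\label{sec:small}

Throughout this section, $H$ is a core on $n$ vertices with $3\le n\le7$. It is not bipartite, since it does not map to an edge or a vertex of itself.

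It is also connected. Indeed, no component maps to another, so all components are non-bipartite. If there were several, one would have three vertices and another at most four. The first would be a triangle and the second would contain one, which is impossible.

\subsection{Triangle-free cores}

\begin{lemma}\label{lem:trianglefree}
If $H$ has no triangle, then $H$ is an odd cycle.
\end{lemma}

\begin{proof}
Otherwise some vertex $v$ has degree at least $3$, and $W=V_H\setminus(N(v)\cup\{v\})$ has at most $3$ elements. Each $w\in W$ has a neighbor in $W$, since $N(w)\not\subseteq N(v)$. Each $a\in N(v)$ satisfies $N(a)=\{v\}\cup(N(a)\cap W)$, so the sets $N(a)\cap W$ are pairwise incomparable. There are at least three of them. Hence $|W|=|N(v)|=3$, and they are the three singletons or the three pairs of $W$. Pairs would create a triangle, because $W$ contains an edge.

Thus $H[W]$ is a path $w_1\sim w_2\sim w_3$, and $N(v)=\{a_1,a_2,a_3\}$ with $N(a_i)=\{v,w_i\}$. Sending $a_3$ to $a_1$ and $w_3$ to $w_1$, and fixing the rest, is a non-injective endomorphism, a contradiction.
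\end{proof}

\subsection{Cores with a triangle}

\begin{lemma}\label{lem:triangle}
If $H$ has a triangle but no universal vertex, then $H$ satisfies the hypotheses of Theorem~\ref{thm:critical}.
\end{lemma}

\begin{proof}
The graph $H$ is neither a clique nor an odd cycle, so Brooks' theorem and~\eqref{eq:degree} give
\[3\le\omega<\chi\le\Delta\le n-3\le4.\]
Hence $H$ contains no $K_4$, $\chi=\Delta=4$, and $n=7$.

To see that $H$ is $4$-critical, let $x$ be a vertex, and map $H-x$ to an induced subgraph $K$ that is a core. If $K$ has no universal vertex, then $\Delta(K)\le3$ by~\eqref{eq:degree}, and Brooks' theorem gives a $3$-coloring of each component of $K$. If $K$ has a universal vertex $u$, then $K-u$ has at most $4$ vertices and no triangle, so it is bipartite. In both cases $K$ is $3$-colorable, and so is $H-x$.

Next we find a pair $X$ of vertices with two adjacent common neighbors. Let $v$ have degree $4$, and write $V_H=N(v)\cup\{v,p,q\}$. Since $\{v,p\}$ is independent and $\chi=4$, the five vertices of $N(v)\cup\{q\}$ contain a triangle or a $5$-cycle. A triangle must pass through $q$, as there is no $K_4$, and we take $X=\{v,q\}$. A $5$-cycle has three consecutive vertices $a,b,c$ in $N(v)$, and we take $X=\{a,c\}$, with common neighbors $b\sim v$.

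Since $H$ is ramified and $\Delta=4$, the set $B$ of common neighbors of $X$ has at most $3$ elements. It contains an edge, and it is not a triangle because there is no $K_4$. So some vertex lies on all edges of $H[B]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $H$ is an odd cycle or has a universal vertex, it is projective by Lemma~\ref{lem:universal}. Otherwise it has a triangle by Lemma~\ref{lem:trianglefree}, and it is projective by Lemma~\ref{lem:triangle} and Theorem~\ref{thm:critical}. As noted in Section~\ref{sec:prel}, it is then indecomposable.
\end{proof}

\section{Conclusion and Future Research}\label{sec:concl}

The bound on the number of vertices was used only in Section~\ref{sec:small}, so the method also applies to some larger graphs. For example, a $4$-critical graph $H$ is projective whenever a vertex $w$ of degree $3$ lies in a triangle: either $N(w)$ is a triangle and $H=K_4$, or Theorem~\ref{thm:critical} applies with $X=\{w\}$. The hypothesis on $B$ in that theorem serves only to find a suitable triangle. Can it be dropped, so that every $4$-critical graph is projective?

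\appendix

\section{Partial polymorphisms and odd girth}\label{app}

For a relation $R$ on a finite set, let $\pPol(R)$ be the set of partial operations that preserve it, and let $\mathrm{CSP}(R)$ be the satisfiability problem for conjunctions of $R$-atoms. We use the Galois connection of~\cite{Geiger,Romov}: for nonempty $R$ and $R'$, we have $\pPol(R)\subseteq\pPol(R')$ if and only if $R'$ is defined by a quantifier-free conjunction of $R$-atoms and equalities. In the proof below, one substitution replaces the ``walls'' of~\cite{BCL}. The construction for $k\le n$ is theirs.

\begin{theorem}[{\cite[Theorem 15]{BCL}}]
Let $H$ be a graph with edge relation $E$, and let $k$ be the length of its shortest odd cycle, with $k=\infty$ if there is none. Consider the nonempty $n$-ary relations $R$ on $V_H$ with $\pPol(E)\subsetneq\pPol(R)$. If $k>n$, then for each such $R$ all instances of $\mathrm{CSP}(R)$ are satisfiable. If $k\le n$, then $\mathrm{CSP}(R)$ is \textup{\textsf{NP}}-complete for some such $R$.
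\end{theorem}

\begin{proof}
Let $k>n$ and let $R$ be such a relation. The strict inclusion forces $E\neq\emptyset$, so $R(x_1,\dots,x_n)$ is a conjunction of $E$-atoms and equalities. Take $(a_1,\dots,a_n)\in R$. Its entries induce a bipartite graph, as $n<k$. Substitute $x$ or $y$ for $x_i$ according to the side that contains $a_i$. Every equality becomes trivial, and every $E$-atom becomes equivalent to $E(x,y)$. If an $E$-atom were present, $R$ would thus define $E$, contradicting the strict inclusion. So there is none, and a constant assignment satisfies every instance.

Let $k\le n$, and define $R(x_1,\dots,x_n)$ by $E(x_1,x_2)\wedge\dots\wedge E(x_{k-1},x_k)\wedge E(x_k,x_1)$. Then $\pPol(E)\subseteq\pPol(R)$. A constant map defined only on the two ends of an edge violates $E$ and vacuously preserves $R$, so the inclusion is strict. The projection of $R$ to its first two coordinates is the edge relation of a subgraph $H'$ of $H$ that contains a $k$-cycle. Replacing each edge $\{x,y\}$ of an input graph by $R(x,y,z_3,\dots,z_n)$, with fresh variables $z_i$, reduces \textsc{$H'$-Coloring} to $\mathrm{CSP}(R)$. The former is \textsf{NP}-hard by~\cite{HN}, and the latter is in \textsf{NP}.
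\end{proof}

\end{document}
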